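# Undecidability of global stability for continuous-time Lur'e systems with a single saturation

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear plant in feedback with one saturation is among the most common nonlinear models in control. It is also a basic case of the piecewise-affine models used to go beyond the circle criterion. We show that its global stability admits no exact test. Fix any odd, nondecreasing, bounded, continuous piecewise-affine nonlinearity with positive slope at the origin. For continuous-time single-input single-output plants with rational coefficients and a certain fixed order, no algorithm decides global asymptotic stability of the loop, or incremental asymptotic stability on all bounded sets. The stable loops are not even recursively enumerable, so no computable hierarchy of linear matrix inequalities (LMIs) certifies exactly these loops. The plants used are neutrally stable, with poles on the imaginary axis, and the loops are all locally exponentially stable. The proof encodes a Diophantine equation in the energy exchanged by oscillatory modes at large amplitude.

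## 1 Introduction

A Lur'e system consists of a linear time-invariant plant and a static nonlinearity connected in feedback. Its most familiar instance is a control loop with a saturating actuator. It has long been known that a gain which stabilizes the linear loop may fail to stabilize the saturated loop globally (Fuller, 1969).

In applications one wants the loop to forget its initial condition. This requirement is formalized by incremental stability (Angeli, 2002) and by convergence (Pavlov et al., 2004). For an unforced loop with an equilibrium, forgetting the initial condition means that the equilibrium attracts every trajectory.

The circle criterion (Zames, 1966) gives a sufficient condition, but it sees only a sector containing the nonlinearity. Waitman et al. (2016) proposed to use the nonlinearity itself. They approximate it by a piecewise-affine (PWA) function and search for a piecewise-quadratic Lyapunov function, following Johansson and Rantzer (1998). Since the approximation error can be made arbitrarily small, a basic question remains. If the nonlinearity is scalar and exactly PWA, can some method, however expensive, certify every stable loop?

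The known impossibility results concern richer classes. Blondel et al. (2001) proved that stability is undecidable for discrete-time systems with a saturation on every coordinate. Korda (2026) proved that Lyapunov stability is undecidable for polynomial vector fields, and obtained analogous results for global asymptotic and exponential stability. Shevchenko et al. (2026) treated global asymptotic stability of homogeneous cubic fields, where the stable instances remain recursively enumerable. These constructions have many nonlinear terms at their disposal. A single loop offers only one, fixed in advance. Moreover, in continuous time its switching instants depend on the state and its transition maps are transcendental.

In this paper we answer the question in the negative, for global asymptotic stability and for incremental asymptotic stability on all bounded sets. The result holds with one saturation, rational data and a fixed order. Our plants have simple poles on the imaginary axis. We make no claim about Hurwitz plants, or about incremental stability with one estimate valid on the whole state space.

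Several ingredients have precedents. Korda (2026) and Shevchenko et al. (2026) attach a growth rate to a polynomial flow, penalize unwanted states and homogenize; the latter also start from Diophantine equations. Smoothing a nonlinearity by a large oscillation is the principle of dither (Zames and Shneydor, 1976). Our power formulas are related to those of Manley and Rowe (1956) and Tsypkin (1984). Prescribed amplitude equations were realized in scalar delay equations, with a freely chosen nonlinearity, by Choi and LeBlanc (2005). The main new tool here is Proposition 5.2, which realizes prescribed amplitude equations to any finite order with a fixed nonlinearity and a rational filter.

Section 2 states the problem and the main result, and Section 3 describes the approach. Section 4 encodes Diophantine equations in polynomial flows. Section 5 constructs the filter, and Section 6 justifies the averaging. The proof is completed in Section 7.

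### Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbb R_+=[0,\infty)$. The mean over a torus is $\langle\cdot\rangle$, and $\partial_j$ is the derivative in the angle $\theta_j$. For $J\in\mathbb R^m$ we always write $S=J_1+\dots+J_m$. The class $\mathcal{KL}$ has its usual meaning. In estimates, $c$ and $C$ are positive constants that may change from line to line. Other symbols introduced inside a proof are local to it. A set is recursively enumerable (r.e.) if some algorithm lists its elements.

## 2 Problem formulation

We consider the system

$$\dot x=Ax-B\varphi(q),\qquad q=Cx,\tag{1}$$

with $x\in\mathbb R^{n_x}$ and $q\in\mathbb R$. The nonlinearity is fixed. The input of the decision problem is the rational triple $(A,B,C)$.

**Assumption 2.1.** The function $\varphi$ is continuous and PWA with finitely many pieces. It is odd, nondecreasing and bounded, and $\varphi'(0)>0$.

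The main example is $\operatorname{sat}(q)=\max(-1,\min(1,q))$.

**Definition 2.2.** System (1) is *semiglobally incrementally asymptotically stable* if for every bounded set $X$ there is $\beta_X\in\mathcal{KL}$ such that
$$\|x(t)-\tilde x(t)\|\le\beta_X(\|x(0)-\tilde x(0)\|,t)$$
for all $t\ge0$ and all trajectories starting in $X$.

We shall use the Davis–Putnam–Robinson–Matiyasevich theorem (Matiyasevich, 1970).

**Theorem 2.3.** For every r.e. set $\mathcal H$ of positive integers there is an integer polynomial $P$ such that, for $N\ge1$, we have $N\in\mathcal H$ if and only if $P(N,n_1,\dots,n_l)=0$ has a solution in $\mathbb Z^l$.

Our main result is the following.

**Theorem 2.4.** Let $\varphi$ satisfy Assumption 2.1, and let $\mathcal H$ be an r.e. set of positive integers. There are rational matrices $A,B,C_0,C_1$ such that the following hold for every integer $N\ge1$, with $C=C_0+C_1/N$.

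1. The pair $(A,B)$ is controllable. The eigenvalues of $A$ lie in the closed left half-plane, and those on the imaginary axis are simple. The matrix $A-\varphi'(0)BC$ is Hurwitz.
2. If $N\notin\mathcal H$, the origin of (1) is globally asymptotically stable.
3. If $N\in\mathcal H$, system (1) has an unbounded trajectory.

**Corollary 2.5.** Let $\varphi$ satisfy Assumption 2.1. There is an order $n_x$ such that, for each property below, the set of rational triples having that property is not r.e., and hence is undecidable:

- global asymptotic stability of the origin;
- semiglobal incremental asymptotic stability;
- $x(t)-\tilde x(t)\to0$ for every pair of trajectories;
- boundedness of every trajectory.

**Proof.** Let $\mathcal H$ be the halting set, whose complement is not r.e. If $N\in\mathcal H$, comparing the unbounded trajectory with the zero trajectory shows that all four properties fail.

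If $N\notin\mathcal H$, each bounded set $X$ enters, in a uniform time, an invariant ellipsoid on which (1) is linear. The flow is Lipschitz up to that time. Hence $\|x(t)-\tilde x(t)\|\le C_Xe^{-ct}\|x(0)-\tilde x(0)\|$ on $X$, and all four properties hold. ∎

Thus every sound family of algorithmically checkable certificates misses some stable loop. This covers computable LMI hierarchies with arbitrarily fine partitions and arbitrarily high degrees. The corollary also holds for the dead zone $q-\operatorname{sat}(q)$, by the substitution $(A,B)\mapsto(A-BC,-B)$.

## 3 Proposed approach

Let $\mathcal F$ be the set of real exponential polynomials $h(t)$ that decay as $t\to+\infty$, have rational Taylor coefficients at $0$, and satisfy $h(0)=0$. Such an $h$ is the step response of the stable, strictly proper filter
$$H(s)=s\int_0^\infty h(t)e^{-st}\,dt .$$
The expansion of this rational function at infinity has rational coefficients, so $H\in\mathbb Q(s)$. The linear combinations of finitely many such filters can be realized with one controllable rational pair $(A_s,B_s)$, with $A_s$ Hurwitz, and a row $C_s$ depending linearly on $h$.

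Let $\omega_0=1$, and let $\omega=(\omega_1,\dots,\omega_m)$ consist of the square roots of the first $m$ primes. These $m+1$ numbers are linearly independent over $\mathbb Q$. Our loop is

$$\begin{aligned}
&\ddot x_j+\omega_j^2x_j=-\kappa u\quad(0\le j\le m),&&\dot\chi=A_s\chi+B_su,\quad y=C_s\chi,\\
&q=\textstyle\sum_j x_j-\kappa y,&&u=\varphi(q).
\end{aligned}\tag{2}$$

For rational $\kappa>0$ this is a rational system (1), and $(A,B)$ has the properties required in Theorem 2.4. We shall prove the theorem for all sufficiently small real $\kappa>0$. Scaling the argument or the value of $\varphi$ only rescales $\kappa$ and the state. We may therefore assume that $\varphi(q)=\operatorname{sgn}q$ for $|q|\ge1$.

Since $|u|\le1$, the state $\chi$ eventually enters a fixed invariant ellipsoid, and we assume that it lies there. The row $C_s$ will range over a bounded set. All estimates are uniform in these two quantities.

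With $\Psi(q)=\int_0^q\varphi$, define
$$E_j=\tfrac12(\dot x_j^2+\omega_j^2x_j^2),\qquad E=\sum_{j=0}^mE_j+\kappa\Psi\Big(\sum_jx_j\Big),$$
$$\varepsilon=(2E)^{-1/2},\qquad J_j=E_j/E\quad(1\le j\le m).$$
The function $\sum_jE_j+\kappa\Psi(q)$ has derivative $-\kappa^2u\dot y$ and differs from $E$ by $O(\kappa^2)$. Hence

$$E(t')-E(t)=-\kappa^2\int_t^{t'}u\dot y+O(\kappa^2).\tag{3}$$

For $\kappa=0$ the oscillators move freely on a torus, with $\dot\theta_j=\omega_j$ and
$$u=\varphi(\hat q/\varepsilon),\qquad \hat q=\sum_{j=0}^m\omega_j^{-1}\sqrt{J_j}\cos\theta_j,\qquad J_0=1-S.$$
We include infinite amplitude, $\varepsilon=0$, by setting $u=\operatorname{sgn}\hat q$ there. Let $y$ be the steady-state response of the filter, and let $\hat u(\nu)$ be the Fourier coefficient of $u$ at frequency $\nu$. The *mean power* is

$$Q(\varepsilon,J)=-\langle u\dot y\rangle=\sum_\nu\nu\operatorname{Im}H(i\nu)\,|\hat u(\nu)|^2.\tag{4}$$

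It is linear in $h$. It is continuous in $(\varepsilon,J)$, because $u$ varies continuously in $L^2$. Fix $\varepsilon_0$ so large that $\hat q/\varepsilon$ stays in the central linear piece of $\varphi$ for $\varepsilon\ge\varepsilon_0$. In that range $Q$ is proportional to $\varepsilon^{-2}$.

**Proposition 3.1.** Let $\varepsilon_1,\eta>0$. For every sufficiently large $T$, and then every sufficiently small $\kappa$,
$$\big|E(t+T)-E(t)-\kappa^2T\,Q(\varepsilon(t),J(t))\big|\le\eta\kappa^2T\qquad\text{whenever }\varepsilon(t)\le\varepsilon_1.$$

**Proof.** Along a free motion, $\hat q$ has isolated zeros in time. By dominated convergence, $\int_0^1u\dot y$ is a continuous function of $(\varepsilon,J)$ and the initial angles, including at $\varepsilon=0$. By equidistribution, the time averages of $-u\dot y$ therefore tend to $Q$ uniformly on compact sets.

On $[t,t+T]$, the true input $u$ differs by $O(\kappa T)$ from that of the free motion with the same initial oscillator state. The filter transient contributes $O(1)$ to the integral in (3). The coordinates of the free motion are within $O(\kappa)$ of $(\varepsilon(t),J(t))$. The claim now follows from (3). ∎

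Near $(\varepsilon,J)=(0,0)$, mode $0$ is very large and dominates the others. We call it the *carrier*. The construction is as follows.

**Algorithm 3.2.** Given $\mathcal H$:

1. Find a polynomial flow in $J$, with a growth rate whose average can be positive exactly when $N\in\mathcal H$.
2. Find a filter that imposes this flow on the fractions $J$, and this growth rate on $E$, near $(0,0)$.
3. Add a small multiple of it to a filter that dissipates energy everywhere except at $(0,0)$.

## 4 Encoding of Diophantine equations

**Proposition 4.1.** Let $\mathcal H$ be r.e. There exist integers $m,d\ge2$ and

- a rational homogeneous polynomial $a(J)$ of degree $d$;
- rational homogeneous polynomial fields $F_\mu=F^0+\mu F^1$ of degree $d-1$, with $\sum_jF_{\mu,j}=0$ and $F_{\mu,j}$ divisible by $J_j$;
- positively homogeneous functions $W_\mu:\mathbb R^m\to\mathbb R$ of degree two, whose gradients are Lipschitz uniformly in $\mu\in[0,1]$,

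with the following properties for $\mu=1/N$.

(i) If $N\notin\mathcal H$, then $a+\nabla W_\mu\cdot F_\mu\le0$ on $\mathbb R_+^m$.

(ii) If $N\in\mathcal H$, then $a+\nabla W_\mu\cdot F_\mu>0$ on a nonempty compact set $\mathcal K\subset\{S=1,\ J_j>0\text{ for all }j\}$. On a conic neighborhood of $\mathcal K$ there is a smooth function $\Theta\ge0$, homogeneous of degree zero, that vanishes exactly on the rays through $\mathcal K$ and satisfies $\nabla\Theta\cdot F_\mu=0$.

**Proof.** *A periodic flow* – Take $P$ from Theorem 2.3, of degree at most $D\ge1$, and put $\tilde P(v,\gamma)=\gamma^DP(v/\gamma)$. We use the state $\xi=(\gamma,v,c,s,\beta,w)$, where $v=(v_0,\dots,v_l)$ is real, $w\in\mathbb C^l$, and the other entries are real scalars. Fix a simplex $\Sigma$ with rational vertices that contains the ball of radius $l+2$ about the origin.

For a small rational $e_0>0$, let $e=e_0\gamma^{2D}$ and $g=c^2+e^8s^2$. Define the polynomial field $f_\mu$ by
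$$\dot\gamma=0,\qquad\dot v=0,\qquad\dot w_k=4iv_kgc\,w_k,$$
$$(\dot c,\dot s,\dot\beta)=(1+s^2)\,g\,\big(-\gamma s,\ \gamma c,\ (\mu v_0-\gamma)c\big).$$
Set
$$b=e^2-(c^2+s^2-1)^2-\tilde P(v,\gamma)^2-\Pi,\qquad\Pi=\beta^2+\sum_{k=1}^l|w_k-1|^2 .$$

Suppose that $\gamma\ne0$ and $c+is=r\exp(i\theta)\ne0$, and write $n=v/\gamma$. The quantities

$$\gamma,\quad v,\quad r,\quad\beta-(\mu n_0-1)s,\quad w_k\exp(-4in_k\arctan s)\tag{5}$$

are first integrals, and $\dot\theta=\gamma(1+s^2)g\ne0$. The orbit is thus a closed curve parametrized by $\theta$.

Let a bar denote the mean on this curve for the probability measure proportional to $d\theta/g$. This measure is invariant under $\theta\mapsto\theta+\pi$. Under it, $\cot\theta$ has a Cauchy law of scale $e^4$, so
$$\overline{\cos^2\theta}=e^4/(1+e^4)\le e^4 .$$

*A positive mean gives a solution* – Suppose that $\bar b>0$ on an orbit meeting $\Sigma$. The constants in this step depend only on $P$ and $\Sigma$.

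We have $|r^2-1|<e$, $|\tilde P|<e$ and $\overline\Pi<e^2$. Hence some $\theta$ satisfies
$$\Pi(\theta)+\Pi(\theta+\pi)+\cos^2\theta\le3e^2 .$$
Exchanging the two points if necessary, $s(\theta)=-s(\theta+\pi)=1+O(e)$. Comparing (5) at these points gives
$$\mu n_0-1=O(e),\qquad\exp\big(in_k(2\pi+O(e))\big)=1+O(e).$$
The first relation gives $N\le2|n_0|$. Since $\|n\|=O(1/|\gamma|)$, there is an integer vector $n^*$ with $n_0^*=N$ and $\|\gamma n^*-v\|=O(e)$. Therefore
$$|\gamma|^D|P(n^*)|=|\tilde P(\gamma n^*,\gamma)|=O(e),$$
so $|P(n^*)|=O(e_0)$. We fix $e_0$ so small that this forces $P(n^*)=0$, and so that $e<1/2$ on $\Sigma$.

*A solution gives a positive mean* – Let $n$ be an integer vector with $P(n)=0$ and $n_0=N$. Consider the orbit
$$v=\gamma n,\qquad r=1,\qquad\beta=0,\qquad w_k=\exp\big(in_k(4\arctan s-\pi)\big).$$
Since $w_k=1$ at $s=\pm1$, we have $|w_k-1|\le4|n_k|(1-|s|)\le4|n_k|c^2$. Hence
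$$\bar b\ge e^2-16\|n\|^2e^4>0$$
for small $\gamma>0$. This orbit, denoted by $\mathcal K$, lies in the interior of $\Sigma$. Let $\Theta$ be the squared distance of the first integrals (5) from their values on $\mathcal K$.

*Removal of the oscillation* – Let $\Phi_t$ advance $\theta$ by $t$ along the orbit. Let $\psi(r^2)\in[0,1]$ be smooth, equal to $0$ for $r^2\le1/4$ and to $1$ for $r^2\ge1/2$. For an integer $L$, define
$$a^\flat=\gamma^{2L}(1+s^2)b,\qquad W^\flat=-\psi\,\frac{\gamma^{2L-1}}{2\pi}\int_0^{2\pi}t\,\Big(\frac{b-\bar b}{g}\Big)\circ\Phi_t\,dt .$$
The function $(b-\bar b)/g$ has zero integral in $\theta$. Integration by parts therefore gives

$$a^\flat+\nabla W^\flat\cdot f_\mu=\gamma^{2L}(1+s^2)\big(\psi\bar b+(1-\psi)b\big).\tag{6}$$

By (5), on bounded sets with $r^2\ge1/4$, the integrand and its derivatives up to order two are bounded by a fixed power of $1/|\gamma|$, uniformly in $\mu$. For large $L$, the function $W^\flat$ thus extends by zero across $\gamma=0$, with locally uniform $C^2$ bounds.

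On $\Sigma$ we have $b<0$ wherever $\psi<1$. So (6) is nonpositive on $\Sigma$ if $N\notin\mathcal H$, and is positive on $\mathcal K$ if $N\in\mathcal H$.

*Homogenization* – Identify $\Sigma$ with $\{J\in\mathbb R_+^m:S=1\}$ through barycentric coordinates. For large $d$, put
$$F_\mu=J_1\cdots J_m\,S^{d-1-m}f_\mu(J/S),\qquad a=J_1\cdots J_m\,S^{d-m}a^\flat(J/S).$$
Cut off $W^\flat$ outside a neighborhood of $\Sigma$. Set $W_\mu=S^2W^\flat(J/S)$ for $S>0$, and $W_\mu=0$ otherwise. On the orthant, $a+\nabla W_\mu\cdot F_\mu$ equals (6) multiplied by $J_1\cdots J_mS^{d-m}$. Extending $\Theta$ along rays completes the proof. ∎

## 5 Synthesis of the filter

When $\varepsilon+S$ is small, the free signal $u$ alternates between $-1$ and $1$. It makes one monotone *transition* near each zero of the carrier.

For $\varepsilon=0$, a shift of the angles gives
$$u=\operatorname{sgn}(\sin\theta_0-p(\theta)),\qquad p=\sum_{j=1}^m\rho_j\cos\theta_j,\qquad\rho_j^2=\frac{J_j}{\omega_j^2(1-S)},$$
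where $\theta=(\theta_1,\dots,\theta_m)$. Put $\alpha=\arcsin p$. The function $y$ is continuous, and $\partial_ju$ is a measure carried by the switching surfaces. We define the power received by mode $j$ as
$$Q_j(J)=\langle y\,\omega_j\partial_ju\rangle,\qquad\text{so that}\qquad Q(0,J)=\sum_{j=0}^mQ_j(J).$$

**Lemma 5.1.** Let $h\in\mathcal F$. For small $\rho$,

$$Q_0=\frac2\pi\langle Y\rangle,\qquad Q_j=-\frac2\pi\,\omega_j\langle Y\partial_j\alpha\rangle\quad(j\ge1),\qquad Y=2\sum_{n\ge1}(-1)^nh(n\pi+\sigma_n),\tag{7}$$

where $\sigma_n$ is the solution of
$$\sigma_n=\alpha(\theta)-(-1)^n\alpha\big(\theta-(n\pi+\sigma_n)\omega\big).$$
The functions $Q_j$ are smooth in $\rho$ and even in each of its entries. Moreover, as $(\varepsilon,J)\to0$,

$$Q(\varepsilon,J)=Q(0,J)+\varepsilon\big(c_\varphi h'(0)+o(1)\big),\qquad c_\varphi>0.\tag{8}$$

**Proof.** Upward jumps occur on the surface $\theta_0=\alpha(\theta)$. Seen from such a jump, the $n$th previous one occurred a time $n\pi+\sigma_n$ earlier and had size $2(-1)^n$. Hence $y=Y$ on this surface. It contributes $2\delta(\theta_0-\alpha)$ to $\partial_0u$ and $-2\partial_j\alpha\,\delta(\theta_0-\alpha)$ to $\partial_ju$, where $\delta$ is the Dirac mass.

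Shifting all angles by $\pi$ reverses the signs of $u$ and $y$. Downward jumps therefore contribute equally, which proves (7). The $\sigma_n$ are smooth, with bounds independent of $n$. Evenness follows by shifting a single angle by $\pi$.

For $\varepsilon\ge0$, the power $Q$ is the mean per unit time of $\iint_{s<t}h(t-s)\,du(s)\,du(t)$. Parametrize each transition by the value $q\in[-1,1]$. The corresponding time is smooth in $(\varepsilon q,\rho)$, with bounds independent of the transition. Thus $Q$ is smooth in $(\varepsilon,\rho)$.

At $\rho=0$, with $\Delta=\arcsin\varepsilon q-\arcsin\varepsilon q'$, we have
$$Q=\frac1\pi\iint\Big(\mathbf 1_{q>q'}h(\Delta)+\sum_{n\ge1}(-1)^nh(n\pi+\Delta)\Big)d\varphi(q)\,d\varphi(q').$$
Differentiate at $\varepsilon=0$. The terms with $n\ge1$ cancel by antisymmetry. This gives (8), with $c_\varphi=\pi^{-1}\iint_{q>q'}(q-q')\,d\varphi(q)\,d\varphi(q')$. ∎

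The Taylor coefficients of (7) involve the derivatives of $h$ at multiples of $\pi$, which are generally transcendental. The next proposition combines dilated responses so that all these numbers merge into one common factor.

**Proposition 5.2.** For every $K\ge1$ there is $\Lambda>0$ with the following property. Let $Q^*,Q_1^*,\dots,Q_m^*$ be rational polynomials in $J$ of degree at most $K$, with $Q^*(0)=0$ and $Q_j^*$ divisible by $J_j$. Then some $h\in\mathcal F$, depending $\mathbb Q$-linearly on these polynomials, satisfies
$$Q(0,J)=\Lambda Q^*+O(S^{K+1}),\qquad Q_j=\Lambda Q_j^*+O(S^{K+1})\quad(j\ge1).$$
There is also $h^\circ\in\mathcal F$ with $(h^\circ)'(0)=-1$ for which $Q(0,J)$ and all the $Q_j$ are $O(S^{K+1})$.

**Proof.** *Taylor coefficients* – The change of variables between $J$ and $(\rho_j^2)$ has rational Taylor coefficients in both directions, and preserves the divisibility conditions. It therefore suffices to prescribe the coefficient of $\rho^{2\beta}$ in $Q_j$ for
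$$(j,\beta)\in\mathcal I=\{0\le j\le m,\ \ 1\le|\beta|\le K,\ \ \beta_j\ge1\text{ if }j\ge1\}.$$
Give $(j,\beta)$ the *level* $2|\beta|$ if $j=0$, and $2|\beta|-1$ otherwise.

Let $\mathcal T$ be the ring of real trigonometric polynomials in $\omega t$ with rational Taylor coefficients at $t=0$. It is an integral domain, closed under differentiation and under $t\mapsto nt$. Let $\sigma(t)$ solve
$$\sigma=\alpha(\theta)-\alpha\big(\theta-(t+\sigma)\omega\big).$$
Then $\sigma(0)=0$ and $\sigma_{2n}=\sigma(2\pi n)$. For $1\le\ell\le2K$, define a vector $\mathbf v_\ell(t)$ indexed by $\mathcal I$. Its entry $(j,\beta)$ is the coefficient of $\rho^{2\beta}$ in $\langle\sigma^\ell\rangle$ if $j=0$, and in $-\omega_j\langle\sigma^\ell\partial_j\alpha\rangle$ if $j\ge1$.

Expansion in $\rho$ shows that these entries are trigonometric polynomials in $\omega t$. Expanding also in $t$ produces rational polynomials in $\rho_k\cos\theta_k$ and $\omega_k\rho_k\sin\theta_k$. Only even powers of $\omega_k$ survive the mean. Hence $\mathbf v_\ell\in\mathcal T^{\mathcal I}$.

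*A spanning property* – Since $\sigma$ and $\partial_j\alpha$ are $O(\|\rho\|)$, the entries of $\mathbf v_\ell$ of level below $\ell$ vanish. For the entries of level $\ell$, we may replace $\alpha$ by $p$ and $\sigma$ by $\Delta=p(\theta)-p(\theta-\phi)$, where $\phi=\omega t$. We have
$$\langle\Delta^{2r}\rangle=\sum_{|\beta|=r}c_\beta\,\rho^{2\beta}\prod_k(1-\cos\phi_k)^{\beta_k},\qquad 2r\langle\Delta^{2r-1}\partial_jp\rangle=\partial_{\phi_j}\langle\Delta^{2r}\rangle,$$
with $c_\beta>0$. The entries of level $\ell$ are therefore linearly independent functions of $\phi$. Indeed, for odd $\ell$ the parity in each $\phi_k$ separates the values of $j$, and for fixed $j$ distinct $\beta$ give distinct monomials.

We claim that the vectors $\mathbf v_\ell(nt)$, $n\ge1$, span the whole space over the fraction field of $\mathcal T$. Otherwise some nonzero row $\lambda(t)\in\mathcal T^{\mathcal I}$ annihilates them all. Choose $t_0$ such that $\lambda(t_0)\ne0$ and the multiples of $t_0\omega$ are dense in the torus. Then $\lambda(t_0)$ annihilates each $\mathbf v_\ell$ identically in $\phi$. Taking for $\ell$ the highest level at which $\lambda(t_0)$ has a nonzero entry contradicts the independence just proved.

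Clear denominators, and multiply once more by the common denominator. We obtain a nonzero $P_0\in\mathcal T$, with $P_0\ge0$, such that every $\mathbf t\in\mathbb Q^{\mathcal I}$ has a finite representation

$$\sum_{n,\ell}P_{n\ell}(t)\,\mathbf v_\ell(nt)=P_0(t)\,\mathbf t,\tag{9}$$

where the $P_{n\ell}\in\mathcal T$ depend linearly on $\mathbf t$.

*Realization* – Given any finite family $P_{n\ell}\in\mathcal T$, we take $h=\sum_nh_n$, where
$$h_n(t)=e^{-t/n}\Big(\frac{\sin t}{2n\sin(t/2n)}\Big)^{2K+2}\sum_{\ell=1}^{2K}\tilde P_{n\ell}(t/n)\sin^\ell t,\qquad\tilde P_{n\ell}\in\mathcal T .$$
The middle factor is a trigonometric polynomial of period $2\pi n$. It equals $1$ on $2\pi n\mathbb Z$ and vanishes to order $2K+2$ at the other multiples of $\pi$. All factors have rational Taylor coefficients, so $h\in\mathcal F$.

Expand $e^{2\pi k}h_n(2\pi nk+\sigma)$ in $\sigma$. The coefficient of $\sigma^\ell$ is $\tilde P_{n\ell}$ plus a rational combination of derivatives of the $\tilde P_{n\ell'}$ with $\ell'<\ell$, all evaluated at $2\pi k$. The combination does not depend on $k$. We can therefore choose the $\tilde P_{n\ell}$ recursively so that, for all integers $k\ge0$,
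$$h_n(2\pi nk+\sigma)=e^{-2\pi k}\Big(\sum_\ell P_{n\ell}(2\pi k)\sigma^\ell+O(|\sigma|^{2K+1})\Big).$$
By (7), the coefficients indexed by $\mathcal I$ are then

$$\frac4\pi\sum_{k\ge1}e^{-2\pi k}\sum_{n,\ell}P_{n\ell}(2\pi k)\,\mathbf v_\ell(2\pi nk).\tag{10}$$

Under (9), this equals $\Lambda\mathbf t$ with $\Lambda=\frac4\pi\sum_{k\ge1}e^{-2\pi k}P_0(2\pi k)$. The points $2\pi k\omega$ are dense in the torus, so $\Lambda>0$.

*The filter $h^\circ$* – Let $K'$ bound the degree of $\mathbf v_1$ in each angle, and write
$$\prod_{k\in\{-K',\dots,K'\}^m}\big(X-e^{i(k\cdot\omega)t}\big)=\sum_{n\ge0}\Pi_n(t)X^n .$$
The power sums of the roots belong to $\mathcal T$, so the $\Pi_n$ do too. We have
$$\Pi_0=-1,\qquad\sum_{n\ge0}\Pi_n=0,\qquad\sum_{n\ge0}\Pi_n(t)\mathbf v_1(nt)=0,\qquad\mathbf v_1(0)=0.$$
Take $P_{n1}=-\Pi_n$ for $n\ge1$, and $P_{n\ell}=0$ for $\ell>1$. Then (10) vanishes, while $h'(0)=\sum_{n\ge1}P_{n1}(0)=-1$. ∎

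We next construct the dissipative filter.

**Proposition 5.3.** There is $h^b\in\mathcal F$ whose powers $Q^b$ and $Q^b_j$ satisfy:

(i) $Q^b(\varepsilon,J)<0$ whenever $(\varepsilon,J)\ne(0,0)$;

(ii) $Q^b(\varepsilon,J)\le-c(\varepsilon+S^{d+1})$ near $(0,0)$;

(iii) $Q^b(0,J)=O(S^{d+1})$, and $Q^b_j=O(S^{d+2})$ for $j\ge1$.

**Proof.** Let $\eta_0=1$ and $\eta_j=1/(4m)$ for $j\ge1$. For an integer $L\ge1$ and a rational $\lambda>0$, consider first
$$h^1(t)=-e^{-\lambda t}\psi_L(t)\sum_{j=0}^m\eta_j\cos\omega_jt,\qquad\psi_L=(1-\cos^{2L}t)^{d+1}.$$
Write $Q^1$ for its power.

*Near the carrier* – Take $\varrho_0>0$ so small that, for $\varepsilon+S\le\varrho_0$, each transition lies within $\pi/6$ of a zero of the carrier. If $s<t$ belong to transitions $n$ apart, then $|t-s-n\pi|\le\pi/3$. The cosine sum at $t-s$, multiplied by $(-1)^n$, is then at least $1/4$. Hence
$$h^1(t-s)\,du(s)\,du(t)\le0 .$$
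For $\varepsilon>0$ the measure $du$ has no atoms, so $Q^1<0$.

For $\varepsilon=0$, keep only consecutive jumps. We have $\sigma_1=p(\theta)+p(\theta-\pi\omega)+O(S)$. After decreasing $\varrho_0$, independently of $L$ and $\lambda$, this gives $\langle\sigma_1^2\rangle\ge cS$. Since $\psi_L\ge\sin^{2d+2}t$,
$$Q^1(0,J)\le-c\langle\sigma_1^{2d+2}\rangle\le-cS^{d+1}.$$
Also $Y=O(\|\rho\|^{2d+2})$. By (7) and evenness, $h^1$ satisfies (iii).

*Away from the carrier* – Consider the compact set $\mathcal C=\{\varepsilon+S\ge\varrho_0,\ \varepsilon\le\varepsilon_0\}$. Write $\psi_L=\sum_k\gamma_ke^{2ikt}$. Each term $e^{(-\lambda+i\nu')t}$ of the step response contributes
$$\frac{\lambda^2\nu^2}{\lambda^2+(\nu-\nu')^2}$$
to $\lambda\nu\operatorname{Im}H(i\nu)$. As $\lambda\to0$, this converges boundedly to $\nu^2\mathbf 1_{\nu=\nu'}$. The signals $u$ form a compact subset of $L^2$, so, uniformly on $\mathcal C$,

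$$\lambda Q^1\longrightarrow-\sum_j\eta_j\sum_k\gamma_k(\omega_j+2k)^2|\hat u(\omega_j+2k)|^2 .\tag{11}$$

Let $v(\theta_0)$ and $v_j(\theta_0)$ be the means of $u$ and $ue^{-i\theta_j}$ over $\theta_1,\dots,\theta_m$. Introduce the measure $w_j=v_j'+i\omega_jv_j$ on the circle. The inner sum in (11) equals
$$\frac1{4\pi^2}\iint\psi_L(t-s)\,w_j(dt)\,\overline{w_j}(ds).$$
For fixed $\theta_0$, the derivative $\partial_0u$ has one sign. Hence $|w_j|\le|v'|+\omega_j\,d\theta_0$.

The function $v$ is monotone on each of two half-circles. It is jointly continuous in $\theta_0$ and $(\varepsilon,J)\in\mathcal C$. Indeed, at points of $\mathcal C$ with $\varepsilon=0$ we have $S>0$, so the zero set of $\hat q(\theta_0,\cdot)$ is null. The measures $|w_j|$ therefore have bounded mass, and give uniformly small mass to short intervals.

It follows that, as $L\to\infty$, the right-hand side of (11) tends uniformly to
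$$-\sum_j\eta_j\omega_j^2|\hat u(\omega_j)|^2 .$$
This is negative because $\langle u\hat q\rangle>0$. Choose $L$ large and then $\lambda$ small. Then $Q^1<0$ on $\mathcal C$, and by scaling also for $\varepsilon>\varepsilon_0$. Thus $h^1$ satisfies (i).

*Damping at finite amplitude* – Take $h^\circ$ from Proposition 5.2 with $K=d+1$, and let $Q^\circ$ be its power. By (8), on some neighborhood of $(0,0)$,
$$Q^1+Q^\circ\le-c(\varepsilon+S^{d+1}).$$
For $0<\eta\le1$ we have $Q^1+\eta Q^\circ\le\eta(Q^1+Q^\circ)$, since $Q^1\le0$. Outside that neighborhood, compactness and scaling give $Q^1+\eta Q^\circ<0$ for small $\eta$. Take $h^b=h^1+\eta h^\circ$ with such a rational $\eta$. ∎

## 6 Averaging at large amplitude

Proposition 3.1 is too coarse near $(0,0)$, where $Q$ vanishes. There we use the return map to the section $\{\dot x_0=0,\ x_0>0\}$. A superscript $+$ denotes the value at the next return, and
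$$\tau=2\pi\kappa^2/E=4\pi\kappa^2\varepsilon^2 .$$

**Proposition 6.1.** For $0<\kappa\le1$, and for $\varepsilon+S$ smaller than a constant independent of $\kappa$, there are functions
$$\tilde E=E+O(\kappa^2),\qquad\tilde J=J+O(\kappa\varepsilon)$$
and a bounded function $\zeta\ge0$ on the section such that

$$\begin{aligned}
\log\tilde E^+-\log\tilde E&=\tau\big[Q(\varepsilon,J)+O(\zeta+\kappa\varepsilon)\big],\\
\tilde J_j^+-\tilde J_j&=\tau\big[Q_j(J)-J_jQ(0,J)+O(\zeta+\varepsilon)\big],\\
\zeta^+&\le\lambda_0\zeta+C\kappa\varepsilon .
\end{aligned}\tag{12}$$

Here $\lambda_0<1$, and all constants are independent of $\kappa$. For each oscillator state, some filter state gives $\zeta=0$.

**Proof.** *Smoothness* – Use the coordinates $\varepsilon$, $\chi$ and $z_j=\varepsilon(\omega_jx_j-i\dot x_j)$, $1\le j\le m$, so that $J_j=|z_j|^2$. During one turn, freeze $\varepsilon$ at its initial value, and put $\hat x=\varepsilon x$ and $\beta=\kappa\varepsilon$. Then
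$$\ddot{\hat x}_j+\omega_j^2\hat x_j=-\beta u,\qquad\varepsilon q=\sum_j\hat x_j-\beta y .$$
Outside the two transitions the equations are affine, and each transition is entered transversally. Inside a transition, take $q$ as the independent variable:
$$\frac{dt}{dq}=\frac{\varepsilon}{\sum_j\dot{\hat x}_j-\beta\dot y}.$$
The denominator stays away from zero. The resulting equations are continuous in $q$, and smooth in the state and the parameters. The return map is therefore smooth in $(\varepsilon,\beta,z,\chi,C_s)$ up to $\varepsilon=0$, with $\beta$ regarded as an independent parameter.

On the section we have $u=1$ and $\sum_jE_j+\kappa\Psi(q)=E-\kappa^2y$. Integration by parts gives

$$E^+-E=\kappa^2G,\qquad G=\int y\,du,\tag{13}$$

and $G$ is smooth in the same variables.

At $\beta=0$ the map is
$$z^+=Rz,\qquad\chi^+=e^{2\pi A_s}\chi+X(\varepsilon,z),\qquad R=\operatorname{diag}(e^{2\pi i\omega_j}).$$
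It has the smooth invariant graph $\chi_*=\sum_{n\ge1}e^{2\pi(n-1)A_s}X(\varepsilon,R^{-n}z)$, which is the steady state of the filter. Let $\zeta$ be the size of $\chi-\chi_*$ in a norm for which $e^{2\pi A_s}$ is a contraction. This gives the last line of (12).

*The energy* – For nonzero $k\in\mathbb Z^m$ and $n\in\mathbb Z$, the algebraic integer $n+k\cdot\omega$ has norm at least one in absolute value. Hence
$$|e^{2\pi ik\cdot\omega}-1|\ge c\|k\|^{-2^m}.$$
On a ball in $z$, the Fourier components of a smooth function under the torus action decay rapidly, together with all their derivatives. Every smooth function is thus its torus mean plus $b\circ R-b$, with $b$ smooth. The same holds with parameters.

Apply this to $G$ at $\beta=0$ and $\chi=\chi_*$, where its mean is $2\pi Q(\varepsilon,J)$. By (13), the function $\tilde E=E-\kappa^2b$ satisfies the first line of (12).

*The loop without filter* – If $C_s=0$, the oscillators form a Hamiltonian system with Hamiltonian $E$. Its return map $\Phi$ is a composition of transition maps of affine Hamiltonian flows. It therefore preserves the form $\sum_j\omega_j^{-1}d\operatorname{Re}z_j\wedge d\operatorname{Im}z_j$.

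We have $\Phi=R+O(\beta)$. At orders $\beta$ and $\beta^2$ in turn, solve $U\circ R-RU=Z$, where $Z$ is the part of the corresponding term that does not commute with the torus action. The same Fourier argument applies. This gives a smooth change of coordinates, $O(\beta)$-close to the identity, after which $\Phi$ commutes with the torus action up to $O(\beta^3)$ in $C^1$.

In the new coordinates, consider the orbit of the $j$th circle through a point. Let $\mathcal J_j$ be $\omega_j/\pi$ times the symplectic area it bounds. This function is smooth, and $\mathcal J_j=J_j+O(\beta)$. The map $\Phi$ preserves areas, and sends this circle to within $O(\beta^3)$ of the circle through the image point. Hence

$$\mathcal J_j\circ\Phi=\mathcal J_j+O(\beta^3).\tag{14}$$

*Effect of the filter* – Compare a trajectory of (2) with the trajectory $x^H$ without filter that has the same initial oscillator state. Over one turn, $q-q^H=O(\kappa)$. The difference $\varphi(q)-\varphi(q^H)$ is thus $O(\kappa)$, and is supported on two intervals of length $O(\varepsilon)$. It follows that the oscillator states differ by $O(\kappa^2\varepsilon)$, and that $q=q^H-\kappa y+O(\kappa^2\varepsilon)$.

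On each of the two intervals, changing the variable to $q^H$ gives
$$\int\big(\varphi(q)-\varphi(q^H)\big)dt=-\frac{2\kappa\varepsilon y}{|\dot{\hat q}|}+O(\kappa\varepsilon^2).$$
Here $y$ and $\dot{\hat q}=\sum_j\dot{\hat x}_j$ are evaluated at the corresponding jump for $\varepsilon=0$. The final values of $E_j$ therefore differ by $\kappa^2(G_j+O(\varepsilon))$, where
$$G_j=\sum_{\text{two jumps}}\frac{2y\,\dot{\hat x}_j}{|\dot{\hat q}|}.$$
The two return times differ by $O(\kappa^2\varepsilon^2)$. Since $\dot E_j=O(\kappa/\varepsilon)$, this affects only the remainder.

The two final values of $z$ differ by $O(\beta^2)$, and those of $\varepsilon$ by $O(\varepsilon\beta^2)$. The two final values of $\mathcal J_j-J_j$ thus differ by $O(\beta^3)$. Combining this with (13) and (14), we obtain
$$\mathcal J_j^+-\mathcal J_j=\frac{\kappa^2}{E}\big(G_j-J_jG+O(\varepsilon)\big).$$

Since $\omega_j\partial_ju=2\delta(\hat q)\dot{\hat x}_j$, the torus mean of $G_j$ at $\chi=\chi_*$ is $2\pi Q_j$. Write $G_j-J_jG$, at $\varepsilon=0$ and $\chi=\chi_*$, as its mean plus $b_j\circ R-b_j$. Then $\tilde J_j=\mathcal J_j-\kappa^2b_j/E$ satisfies the second line of (12). ∎

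## 7 Stability of the feedback loop

**Proof of Theorem 2.4.** *Choice of the plant* – Take $a,F_\mu,W_\mu$ from Proposition 4.1. Let $M=2d+4$, and let $\delta\in(0,1]$ be a rational parameter. Apply Proposition 5.2 with $K=d+1$ and
$$Q^*=\delta a,\qquad Q_j^*=F_{\mu,j}+(1-1/M)\,\delta aJ_j .$$
Call the resulting filter $h^*$, and use $h=h^b+\delta h^*$ in (2). This is a combination of four fixed filters. Thus $(A_s,B_s)$ is fixed, while $C_s$ is bounded and affine in $\mu$.

By Lemma 5.1 and Proposition 5.3, near $(0,0)$,

$$\begin{aligned}
Q(\varepsilon,J)&=Q^b(\varepsilon,J)+\Lambda\delta^2a+O\big(\delta(\varepsilon+S^{d+2})\big),\\
Q_j-J_jQ(0,J)&=\Lambda\delta\big(F_{\mu,j}-\delta aJ_j/M\big)+O(S^{d+2}).
\end{aligned}\tag{15}$$

Fix $\varrho>0$ so that (12), (15) and Proposition 5.3(ii) hold for $\varepsilon+S\le3\varrho$. For small $\delta$, Proposition 5.3(i) gives $Q<0$ whenever $\varepsilon+S\ge\varrho$, for all $\mu\in[0,1]$. We shall fix $\delta$, then a time $T$, and then $\kappa$, all independently of $\mu$.

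*Behavior near the origin* – Applying (4) to a single small mode gives $\operatorname{Im}H(i\omega_j)<0$. With $k=\kappa\varphi'(0)$, the characteristic equation of the linearized loop is
$$1+k\Big(\sum_j\frac1{s^2+\omega_j^2}+H(s)\Big)=0 .$$
Its root near $i\omega_j$ has real part $k^2\operatorname{Im}H(i\omega_j)/(2\omega_j)+O(k^3)$. The remaining eigenvalues, other than the conjugates of these roots, stay near those of $A_s$. The linearization is therefore Hurwitz for small $\kappa$, which completes item 1.

The spectral projections onto the oscillatory modes and onto the remaining subspace are within $O(\kappa)$ of those for $\kappa=0$. For $\kappa=0$, the remaining subspace consists of the states with all oscillators at rest. Trajectories of the linearization consequently satisfy $|q(t)|\le C(\sqrt{E(0)}+\kappa)$.

Hence there is $\varepsilon_1$, independent of small $\kappa$, such that any trajectory of (2) reaching $\varepsilon\ge\varepsilon_1$ stays in the central linear piece and tends to zero.

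*A Lyapunov function near the carrier* – Let $\mu=1/N$ with $N\notin\mathcal H$. Let $\vartheta(\varepsilon,J)$ be a smooth cutoff, equal to $1$ near the origin and supported in $\{|\varepsilon|+\sum_j|J_j|<\varrho\}$. On the section, put
$$V=\log\tilde E+\delta\,\vartheta(\varepsilon,\tilde J)\,W_\mu(\tilde J)+C_*\tau\zeta .$$
The gradient of $\vartheta W_\mu$ is Lipschitz. The terms created by the cutoff vanish near the origin, so they are $O(\varepsilon+S^{d+1})$. By the last line of (12), a large constant $C_*$, independent of $\delta$ and $\kappa$, absorbs all the terms $O(\zeta)$. Thus (12), (15) and Proposition 5.3(ii) give
$$V^+-V\le\tau\Big[\Lambda\delta^2\big(a+\nabla W_\mu\cdot F_\mu\big)-(c-C\delta-C\kappa)(\varepsilon+S^{d+1})\Big].$$
We now fix a small $\delta$. By Proposition 4.1(i), for small $\kappa$,

$$V^+-V\le-c\kappa^2\varepsilon^3\qquad\text{when }\varepsilon+S\le3\varrho.\tag{16}$$

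Moreover, $V-\log E$ is bounded, and $e^V=E+O(\kappa^2)$ wherever the cutoff vanishes.

*Global convergence* – Still assuming $N\notin\mathcal H$, suppose that some trajectory never reaches $\varepsilon\ge\varepsilon_1$. Call a time *outer* if $\varepsilon+S\ge2\varrho$ at that time.

From any other time, the trajectory meets the section within one turn, and one of its successive returns is outer. Otherwise (16) would hold at every return. Then $E$ would be bounded, so $V$ would tend to $-\infty$, contradicting $\varepsilon<2\varrho$.

Let $t$ be outer. By Proposition 3.1, for large $T$ and then small $\kappa$,
$$E(t+T)\le E(t)-c\kappa^2T,$$
with $c$ independent of $T$. If $t+T$ is outer, put $t'=t+T$.

Otherwise, let $t'$ be the first outer return after $t+T$. The quantity $\varepsilon+S$ changes by $O(\kappa T)$ over a time $T$ plus one turn. The cutoff therefore vanishes at the first return after $t+T$, and it also vanishes at $t'$. By (3) and (16), $E(t')\le E(t+T)+C\kappa^2$, with $C$ independent of $T$.

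In both cases $t'$ is outer and
$$E(t')\le E(t)-\kappa^2(cT-C).$$
Choose $T$ with $cT>C$. Repeating the argument contradicts $E\ge0$. Hence every trajectory tends to zero. Together with item 1, this proves item 2.

*An unbounded trajectory* – Let $N\in\mathcal H$. The constants in this step may depend on $N$, $\delta$ and $\kappa$. Choose a compact neighborhood $\mathcal N$ of $\mathcal K$ in the open simplex, contained in the domain of $\Theta$, on which $a+\nabla W_\mu\cdot F_\mu>0$. Put
$$\tilde S=\sum_j\tilde J_j,\qquad Z=\log(\tilde S^M\tilde E),\qquad U=\log\tilde E+\delta W_\mu(\tilde J).$$
For a small $s_0>0$, start on the section with $J\in s_0\mathcal K$, $\varepsilon=s_0^{d+2}$ and $\zeta=0$. Initially $Z=-\log2+o(1)$ and $\Theta(\tilde J)=o(1)$ as $s_0\to0$. Let $U_0$ be the initial value of $U$.

Follow the returns for as long as

$$\tilde J/\tilde S\in\mathcal N,\qquad|Z|\le2,\qquad U\ge U_0.\tag{17}$$

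Under these conditions $S$ is comparable to $e^{-U/M}$, so $S=O(s_0)$. Also, $\varepsilon$ is comparable to $S^{d+2}$. Since $\varepsilon^+/\varepsilon=1+O(\tau)$, the last line of (12) gives $\zeta=O(\varepsilon)$. By (12) and (15), for small $s_0$,
$$U^+-U=\tau\big[\Lambda\delta^2(a+\nabla W_\mu\cdot F_\mu)+O(S^{d+1})\big]\ge c\tau S^d .$$

The leading terms in the increment of $\Theta(\tilde J)$ vanish, because $\nabla\Theta\cdot F_\mu=\nabla\Theta\cdot J=0$. Those in the increment of $Z$ cancel, because $\sum_jF_{\mu,j}=0$ and because of the factor $1/M$ in (15). The quadratic Taylor remainders are negligible, since $\tau=O(S^{2d+4})$. Therefore
$$|\Theta^+-\Theta|+|Z^+-Z|\le C\tau S^{d+1}\le Ce^{-U/M}(U^+-U).$$
The increments of $U$ are positive and bounded. Summing, the total variations of $\Theta$ and $Z$ are at most $Ce^{-U_0/M}=O(s_0)$.

The function $\Theta$ has a positive lower bound near the boundary of $\mathcal N$, and the steps of $\tilde J/\tilde S$ tend to zero with $s_0$. For small $s_0$, the conditions (17) therefore hold at every return. Finally, $\tau S^d$ is bounded below as long as $U$ is bounded. Hence $U\to\infty$, and so $E\to\infty$. This proves item 3. ∎

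## 8 Conclusion

We have shown that global asymptotic stability and semiglobal incremental asymptotic stability are undecidable for continuous-time Lur'e systems with one saturation. This holds for rational, neutrally stable plants of a fixed order, with a stable linearized loop. Since the stable instances are not recursively enumerable, every sound algorithmic test for these properties is conservative, even when the PWA description is exact and has only three regions.

The order given by the proof is large, and we have not estimated it. The construction relies on marginal behavior at infinite amplitude. It therefore leaves open the problem for Hurwitz plants, and the version of incremental stability considered by Waitman et al. (2016) in which one $\mathcal{KL}$ function serves on all of $\mathbb R^{n_x}$.
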